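# Lloyd's Algorithm on the Line with a Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case number of iterations of Lloyd's $k$-means algorithm on $n$ weighted points of the real line, when $k$ is fixed. A linear bound has long been known for $k\le4$. We show that it fails for every larger $k$. For five clusters the worst case is $\Theta(n^{3/2})$. For $4r+5$ clusters it is $\Omega(n^{2-2^{-r}-\eta})$ for every $\eta>0$. Together with a quadratic upper bound, this shows that the smallest exponent $c$ for which there is a bound of the form $f(k)\,n^c$ is exactly $2$.

## 1 Introduction

### 1.1 History of the Problem and Earlier Work

Lloyd's algorithm alternates between moving each center to the mean of its cluster and assigning each point to the nearest center. It was designed for the quantization of scalar sources (Lloyd, 1982; see also Max, 1960), and later became the standard heuristic for $k$-means clustering.

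In dimension two and higher, its worst case is exponential. Arthur and Vassilvitskii (2006) gave the first superpolynomial examples, and Vattani (2011) obtained $2^{\Omega(n)}$ iterations in the plane with $k=\Theta(n)$. Randomly perturbed inputs need only polynomially many iterations in expectation, on the line (Manthey and Röglin, 2009) and in general (Arthur et al., 2011).

The worst case on the line is less well understood. Dasgupta (2003), who posed the running time as an open problem, proved an $O(n)$ bound there for $k<5$. Har-Peled and Sadri (2005) gave an $\Omega(n)$ example with two clusters and an $O(n\Delta^2)$ bound for inputs of spread $\Delta$. Manthey and van Rhijn (2024) showed that the related Hartigan–Wong method can be exponential on the line, and noted that all known non-trivial lower bounds for Lloyd's algorithm required two dimensions.

### 1.2 Motivation and Contribution

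A scalar quantizer typically has a few output values, while the source distribution has many atoms. The natural question is therefore whether the number of iterations stays linear in $n$ for every fixed $k$, and if not, how fast it grows. Let $T_k(n)$ be the worst-case number of iterations for at most $n$ weighted points and at most $k$ clusters. Our contributions are the following.

- **Five clusters.** We prove $T_5(n)=\Theta(n^{3/2})$. Thus the range $k<5$ in the linear bound cannot be extended.
- **More clusters.** For every integer $r\ge1$, every $k\ge4r+5$ and every $\eta>0$, we prove
$$T_k(n)=\Omega\big(n^{2-2^{-r}-\eta}\big).$$
So $O(\log(1/\delta))$ clusters can force $\Omega(n^{2-\delta})$ iterations. A counting lemma that we need for five clusters also gives $T_k(n)\le k^3n^2$, so the limiting exponent $2$ is exact.

The upper bounds include unweighted inputs. The lower bounds use integer weights of size polynomial in $n$. Equivalently, they use repeated points, with $n$ counting the distinct values.

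Two groups of earlier ideas enter the proofs. Counting sign changes against a stationary solution goes back to Sturm, and related counts are central in Matano (1982) and Smillie (1984). We build the comparison object by a discrete version of the shooting method of Max (1960). Our exponents also have analogues for monotone paths in line arrangements: Sharir's $n^{3/2}$ construction (see Edelsbrunner and Guibas, 1989), the bounds of Dumitrescu (2005) for few directions, and the nearly quadratic construction of Balogh et al. (2004). From that work we take the idea of nested staircases whose translates share most of their coordinates. No result from these papers is assumed below.

## 2 Mathematical Setting

### 2.1 Basic Clustering Setting

The input consists of points $z_1<\dots<z_n$ with positive weights. Nearest-center clusters on the line are intervals, so a clustering is a vector of **cuts**
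$$0=b_0<b_1<\dots<b_k=n.$$
Cluster $i$ consists of the points $z_j$ with $b_{i-1}<j\le b_i$. For $u<v$, let $\mu(u,v)$ be the weighted mean of $z_{u+1},\dots,z_v$. For real $c,c'$, let
$$\nu(c,c')=\#\{j: z_j\le (c+c')/2\}.$$
Both $\mu$ and $\nu$ are nondecreasing in each argument.

### 2.2 Algorithm

> **Lloyd's algorithm.** Start from any vector of cuts and repeat:
> 1. Set $c_i\leftarrow\mu(b_{i-1},b_i)$ for all $1\le i\le k$.
> 2. Set $b_i\leftarrow\nu(c_i,c_{i+1})$ for all $1\le i<k$.
> 3. Remove empty clusters. Stop if no cut has changed.

We count the iterations that change the clustering, and write $b(t)$ for the cuts after $t$ of them. Ties go to the left. Our lower-bound runs have no ties or empty clusters, so they do not depend on these conventions.

An **epoch** is a maximal sequence of consecutive iterations in which no cluster is removed. A run has at most $k$ epochs and at most $k-1$ other iterations.

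**Lemma 2.1.** *Fix an epoch with $k$ clusters, an index $1\le i<k$, and integers $u<v$. At most $2k$ iterations of the epoch move cut $i$ from a clustering with $(b_{i-1},b_i)=(u,v)$. The same holds for the condition $(b_i,b_{i+1})=(u,v)$.*

*Proof.* See Appendix A.1. ∎

Summing over the epochs, the indices and the $\binom n2$ pairs gives the following bound.

**Corollary 2.2.** $T_k(n)\le k^3n^2$.

## 3 Transformation of Threshold Dynamics into Clustering Instances

When each cluster contains a very heavy point, its mean depends almost linearly on the mass it exchanges with its neighbors. This lets us design runs in a simpler model.

Consider $K$ **sites** and positive **couplings** $a_1,\dots,a_{K+1}$. In a state $w\in\mathbb R^K$, the **field** at site $i$ is
$$h_i=a_i(w_{i-1}+w_i)+a_{i+1}(w_i+w_{i+1}),\qquad w_0=w_{K+1}=0.$$

**Definition 3.1.** A sequence of states $w(0),\dots,w(L)$ is **admissible** if consecutive states differ and, for all $i$ and all $s,t<L$,
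$$w_i(s+1)<w_i(t+1)\quad\Longrightarrow\quad h_i(s)<h_i(t).\tag{1}$$

In other words, the next value at each site is a nondecreasing function of its field.

**Theorem 3.2.** *If there is an admissible sequence with $L$ steps in which each site takes at most $N$ values, then $T_{K+1}(KN+1)\ge L$.*

*Proof.* Adding a constant to one coordinate changes the fields by constants. We may therefore assume that the values of site $i$ have minimum $0$ and maximum $S_i$. Put $S_0=0$ and $\gamma_i=a_iS_{i-1}+a_{i+1}S_i$.

For each non-maximal value $\lambda$ of site $i$, condition (1) gives a number $\theta_i(\lambda)$, different from all fields $h_i(t)$, such that
$$h_i(t)>\theta_i(\lambda)\iff w_i(t+1)>\lambda\qquad(t<L).$$
These numbers can be chosen strictly increasing in $\lambda$.

Let $M$ be large. For $1\le i\le K+1$, place a heavy point of weight $M/a_i$ at position $2i$. For each pair $\lambda<\lambda'$ of consecutive values of site $i$, place a light point of weight $\lambda'-\lambda$ at
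$$2i+1+\frac{\theta_i(\lambda)-\gamma_i}{2M}.$$
This uses at most $KN+1$ points.

Encode a state $w$ by placing cut $i$ among the light points near $2i+1$, so that those to its left have total weight $w_i$. The cluster means then satisfy
$$c_i=2i+\frac{a_i(w_{i-1}+w_i-S_{i-1})}{M}+O(M^{-2}),$$
and hence
$$\frac{c_i+c_{i+1}}2=2i+1+\frac{h_i-\gamma_i}{2M}+O(M^{-2}).$$
Take $w=w(t)$ with $t<L$. For large $M$, the light points of site $i$ that lie left of this midpoint are exactly those with $\theta_i(\lambda)<h_i(t)$. Their total weight is $w_i(t+1)$. So one iteration maps the encoding of $w(t)$ to the encoding of $w(t+1)$. ∎

In both applications below, the site values are integers of polynomial size, and the couplings are rationals with polynomially bounded numerators and denominators. The error constants above are then polynomial, and distinct fields are separated by an inverse polynomial. A polynomial $M$ therefore suffices, and it can be chosen so that all weights are integers.

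## 4 Lloyd's Algorithm with Five Clusters

Call a vector **inward** if none of its negative entries lies to the left of a positive entry. We first show that, once a single iteration moves the cuts inward, so does every later stretch of iterations.

**Lemma 4.1.** *If $b(t_0+1)-b(t_0)$ is inward within an epoch, then $b(t')-b(t)$ is inward for all times $t_0\le t\le t'$ of that epoch. The same holds with left and right exchanged.*

*Proof.* Suppose that the centers of two clusterings have a negative difference at $i$ and a positive difference at $j>i$. By monotonicity of $\mu$, their cuts have a negative difference at $i-1$ or $i$, and a positive difference at $j-1$ or $j$. The negative entry lies to the left of the positive one. Thus an inward difference of cuts gives an inward difference of centers. The same argument applies to $\nu$. By induction, $b(t+1)-b(t)$ is inward for all $t\ge t_0$.

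Now take a counterexample with $t'-t$ minimal:
$$b_i(t')<b_i(t),\qquad b_j(t')>b_j(t),\qquad i<j.$$
The pair $(t+1,t')$ is not a counterexample. Hence the iteration from $t$ to $t+1$ decreases cut $i$ or increases cut $j$.

Suppose it decreases cut $i$. Being inward, it increases no cut $q>i$. Consequently, if $b_q(s)\le b_q(t)$ for all $q\ge i$, then monotonicity gives
$$b_q(s+1)\le b_q(t+1)\le b_q(t)\qquad\text{for all }q>i.$$
Let $s\in(t,t']$ be the first time at which some cut $q\ge i$ exceeds its value at time $t$. By the last display, only cut $i$ can do so. Therefore
$$b_i(t')<b_i(t)<b_i(s),\qquad b_j(t')>b_j(t)\ge b_j(s),$$
and $(s,t')$ is a shorter counterexample.

If the iteration increases cut $j$, argue in the same way with the first time at which some cut $q\le j$ falls below its value at time $t$. The proof uses only monotonicity, so it also applies with the order of the indices reversed. ∎

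**Theorem 4.2.** $T_4(n)=O(n)$ *and* $T_5(n)=\Theta(n^{3/2})$.

*Proof.* **Upper bounds.** Consider an epoch with at most five clusters. Call its first and last movable cuts *outer*. Each has a constant neighbor, so by Lemma 2.1 each moves at most $10n$ times.

If all moves in some iteration have the same direction, then by monotonicity all later moves in the epoch have that direction. At most $4n$ iterations are of this kind, and we discard them. Every remaining iteration moves two cuts in opposite directions. With at most four clusters, one of these cuts is outer, which proves the linear bound.

With five clusters, call a remaining iteration *inner* if it moves only $b_2$ and $b_3$. By symmetry, assume that the first inner iteration increases $b_2$ and decreases $b_3$. By Lemma 4.1, all inner iterations do so.

The inner iterations form at most $20n+1$ blocks of consecutive iterations. To a block running from time $t$ to time $t+m$, assign the integer pairs $(u,v)$ with
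$$b_2(t)<u\le b_2(t+m),\qquad b_3(t+m)<v\le b_3(t).$$
There are at least $m^2$ such pairs. If a later block starting at time $t'$ shared one of them, we would have $b_2(t')<b_2(t+m)$ and $b_3(t')>b_3(t+m)$. Lemma 4.1 excludes this. So the block lengths satisfy $\sum m^2\le n^2$, and Cauchy–Schwarz gives $\sum m\le n\sqrt{20n+1}$.

**Lower bound.** Take four sites with couplings $(a,1,1,1,a)$, where $a$ is a large integer. The fields are
$$h_1=(a+1)w_1+w_2,\quad h_2=w_1+2w_2+w_3,\quad h_3=w_2+2w_3+w_4,\quad h_4=w_3+(a+1)w_4.$$
Fix an integer $\ell\ge2$, and put $V=4\ell$ and $U=3\ell V$. Define the states
$$\begin{aligned}
S(\alpha,\beta,t)&=(\alpha U+\beta V,\ \ \alpha U+t,\ \ -\beta V-t,\ \ -\alpha U),\\
J(\alpha,\beta)&=(\alpha U+\beta V+1,\ \ \alpha U+\ell,\ \ -(\beta+1)V,\ \ -\alpha U),\\
P(\alpha)&=((\alpha+1)U,\ \ \alpha U,\ \ -\ell V,\ \ -\alpha U-1),\\
R(\alpha)&=((\alpha+1)U,\ \ (\alpha+1)U,\ \ -\ell V,\ \ -\alpha U-2).
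\end{aligned}$$
The sequence has rounds $\alpha=0,\dots,\ell-1$. Round $\alpha$ lists
$$S(\alpha,\beta,0),\dots,S(\alpha,\beta,\ell),\ J(\alpha,\beta)$$
for $\beta=0,\dots,\ell-1$, followed by $P(\alpha)$ and $R(\alpha)$. The sequence ends with $S(\ell,0,0)$. It has more than $\ell^3$ steps, and each site takes $O(\ell^2)$ values.

We check (1). For the middle sites, substitution gives the following table.

| State | $h_2-3\alpha U$ | next $w_2-\alpha U$ | $h_3$ | next $w_3$ |
|---|---|---|---|---|
| $J(\alpha,\beta)$ | $1-2\ell$ | $0$ | $\ell-2(\beta+1)V$ | $-(\beta+1)V$ |
| $S(\alpha,\beta,t)$, $t<\ell$ | $t$ | $t+1$ | $-2\beta V-t$ | $-\beta V-t-1$ |
| $S(\alpha,\beta,\ell)$ | $\ell$ | $\ell$ | $-2\beta V-\ell$ | $-(\beta+1)V$ |
| $P(\alpha)$ | $U-\ell V$ | $U$ | $-2\ell V-1$ | $-\ell V$ |
| $R(\alpha)$ | $3U-\ell V$ | $U$ | $\ell V-2$ | $0$ |

For site 2, order the cases by $\alpha$, then by row, then by $t$. The field strictly increases and the next value does not decrease.

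For site 3, list $R$ first, then $S(\cdot,\beta,0),\dots,S(\cdot,\beta,\ell),J(\cdot,\beta)$ for increasing $\beta$, and finally $P$. The field strictly decreases and the next value does not increase.

For $a\ge\ell U$, the field $h_1$ orders the states lexicographically by $(w_1,w_2)$. The coordinate $w_1$ never decreases along the sequence. Among the states sharing a value of $w_1$, the one from which $w_1$ moves has strictly the largest $w_2$. This gives (1) for site 1.

Similarly, $h_4$ orders the states by $(w_4,w_3)$. The coordinate $w_4$ never increases, and it leaves each value from the state with strictly the smallest $w_3$. This gives (1) for site 4.

Theorem 3.2 now yields more than $\ell^3$ iterations on $O(\ell^2)$ points with five clusters. ∎

## 5 Analysis for More Clusters

### 5.1 Our Approach

We make a long run longer by executing many translated copies of it. The copies are indexed by pairs $(A,B)$, but each site sees only one linear combination of $A$ and $B$. We arrange that this combination takes roughly the square root of the number of pairs as its number of values. The main difficulty is to make the dynamics pass from the end of one copy exactly to the start of the next.

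We work with two **arms** of sites, $x_0,\dots,x_p$ and $y_0,\dots,y_p$, where $p\ge1$. They receive external **inputs** $x_{p+1}$ and $y_{p+1}$. Given $\varepsilon>0$, the fields on the $x$-arm are
$$x_1+(1+\varepsilon)x_0-\varepsilon y_0\ \ \text{ at }x_0,\qquad x_{j-1}+2x_j+x_{j+1}\ \ \text{ at }x_j\quad(1\le j\le p).\tag{2}$$
The fields on the $y$-arm are obtained by exchanging $x$ and $y$.

Each site has a finite set of **levels** $\lambda$, with strictly increasing thresholds $\theta(\lambda)$. In one step, every site moves to its lowest level whose threshold is at least its field. If there is no such level, it moves to its highest level.

**Definition 5.1.** Such a system is a **clock** of depth $p$, size $N$ and duration $L\ge1$ if the following hold.

1. Every site has at most $N$ levels, the lowest of which is $0$.
2. With both inputs equal to $0$, the zero state is fixed.
3. With both inputs equal to $1$, the run from the zero state reaches a fixed state $\Phi$ after $L$ steps. During this run $x_p$ and $y_p$ never decrease, and both first reach their highest levels in step $L$.

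The state $\Phi$ is also fixed when both inputs equal $2$, because $x_p$ and $y_p$ cannot rise further.

Write the run in item 3 as $w=(x_p,\dots,x_0,-y_0,\dots,-y_p)$. Take the middle coupling to be $\varepsilon$ and all other couplings to be $1$. The fields of Section 3 then agree with (2), up to the sign change on the $y$-arm and the constant inputs. So the run is admissible, and Theorem 3.2 gives
$$T_{2p+3}\big((2p+2)N+1\big)\ge L.\tag{3}$$

### 5.2 Running Time Analysis

Fix integers $r\ge1$ and $\ell\ge2$, and put
$$C=8r+5,\qquad E=2rC\ell,\qquad \varepsilon=\frac1{100E},\qquad Q=\frac C\varepsilon.$$
All clocks in this section use this $\varepsilon$. Take a clock of depth $p\le2r-1$, size $N$ and duration $L$, and an integer $d\ge1$.

**Replicating the levels.** Raising the threshold of a highest level does not change the clock. We may therefore assume that this threshold exceeds every field that is possible with inputs in $[0,2]$. Let the integer $H\ge1$ bound the absolute values of all these fields, all levels and all thresholds. Define the scales $U_s=HQ^{s+2}$, so that $\varepsilon U_s=CU_{s-1}$.

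The **offsets** of the $x$-arm are the sums $\sum e_sU_s$ over even $s\in[0,2d]$, with integer digits $0\le e_s\le E$. The offsets of the $y$-arm are defined in the same way with odd $s$. Put
$$\kappa_0=2+\varepsilon,\qquad \kappa_j=4\quad(0<j<p),\qquad \kappa_p=3+\varepsilon.$$
In the **replicated system**, site $j$ of an arm has a level $\lambda+\delta$ for every old level $\lambda$ and every offset $\delta$ of that arm. Its threshold is $\theta(\lambda)+\kappa_j\delta$. Distinct offsets differ by at least $U_0>2H$, so thresholds still increase with levels. Each site now has at most $N(E+1)^{d+1}$ levels.

**Translated copies.** Let $\sigma=(\sigma_1,\dots,\sigma_{2d})$ be a counter in base $\ell$, with $\sigma_1$ least significant. Put $\sigma_0=\sigma_{2d+1}=0$ and
$$A=\sum_{s\text{ even}}\sigma_sU_s,\qquad B=\sum_{s\text{ odd}}\sigma_sU_s.$$
Define
$$\begin{aligned}
X_j(\sigma)&=A+j\varepsilon B\quad(0\le j\le p),& X_{p+1}(\sigma)&=\varepsilon\big(B+X_p(\sigma)\big),\\
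Y_j(\sigma)&=B+j\varepsilon A\quad(0\le j\le p),& Y_{p+1}(\sigma)&=\varepsilon\big(A+Y_p(\sigma)\big).
\end{aligned}$$
For $j\le p$, these numbers are offsets: their digits are $\sigma_s+jC\sigma_{s+1}\le E$. Let $Z(\sigma)$ be the state with these coordinates. We call $X_{p+1}(\sigma)$ and $Y_{p+1}(\sigma)$ the **base inputs** of $\sigma$.

Add $Z(\sigma)$ to a state of the old clock, and add the base inputs to its inputs. By (2), the field at $x_j$ increases by exactly $\kappa_jX_j(\sigma)$, and similarly on the other arm. This equals the shift of the corresponding thresholds. By the choice of $H$ and of the highest thresholds, each site keeps its offset in the next step. Hence:

> **Translation property.** If the inputs exceed the base inputs of $\sigma$ by amounts in $[0,2]$, the replicated system acts on states translated by $Z(\sigma)$ exactly as the old clock acts with those amounts as inputs.

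Let $\sigma^+$ be the successor of $\sigma$, and let $s$ be the index of the digit that increases. Since $X_{p+1}=\varepsilon(A+(1+p\varepsilon)B)$, and symmetrically for $Y_{p+1}$, both base inputs increase by at least
$$\varepsilon(U_s-4\ell U_{s-1})>2.\tag{4}$$
Call the $x$-arm **leading** if $s$ is even, and the $y$-arm leading if $s$ is odd. Put $D=(p+1)(E+1)+1$.

**Lemma 5.2.** *Start the replicated system at $\Phi+Z(\sigma)$, with each input exceeding its base input for $\sigma$ by $2$. Set the leading input to its base input for $\sigma^+$ and run $D$ steps. Then set the other input to its base input for $\sigma^+$ and run $D$ more steps. The resulting state is exactly $Z(\sigma^+)$.*

*Proof.* See Appendix A.2. ∎

It remains to generate these inputs inside the system.

**Lemma 5.3.** *There is a clock of depth $p+2$, duration at least $L\ell^{2d}$, and size*
$$\max\big\{N(E+1)^{d+1},\ (2D+4)\ell^{2d}\big\}.$$

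*Proof.* Extend each arm of the replicated system by two sites. Site $p+1$, the **driver**, supplies the input of the replicated system. Site $p+2$ is the **timer**. A *tick* increases both timers by an integer $G$ that exceeds every level of the replicated system.

We prescribe the motion of the new sites. The run starts at the zero state with the new inputs equal to $1$, and its first step is a tick. Then it performs the following for every $\sigma$ in increasing order, beginning in state $Z(\sigma)$ with the drivers at the base inputs of $\sigma$.

1. In one step, both drivers increase by $1$.
2. For $L$ steps, the new sites rest while the replicated system runs to $\Phi+Z(\sigma)$.
3. In one step, both drivers increase by $1$ again.
4. One tick occurs. If $\sigma$ is the last counter value, the run ends.
5. Another $2D+1$ ticks occur. Together with the first, the leading driver moves to its base input for $\sigma^+$. Together with tick $D+1$, the other driver does so.

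The translation property and Lemma 5.2 show that the replicated system follows this schedule and ends item 5 at $Z(\sigma^+)$.

We now show that threshold rules produce the prescribed motion. Add a time $-1$, at which the state and the new inputs are zero, and let the final state repeat once. By (4), the new sites never decrease. To obtain (1) for a new site, it therefore suffices to check two properties: its field never decreases, and its field strictly increases immediately before each of its moves.

The field of the timer is $x_{p+1}+2x_{p+2}+x_{p+3}$, which never decreases. Every tick directly follows a tick, the driver move in item 3, or the initial change of the input.

The field of the driver is $x_p+2x_{p+1}+x_{p+2}$. It strictly increases during a tick, by the choice of $G$. In all other steps none of its terms decreases. The driver move in item 3 directly follows the last increase of $x_p$ in item 2, and every other driver move directly follows a tick. The same checks apply to the $y$-arm.

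So (1) holds. Give each level of a new site the threshold equal to the largest field from which the schedule produces that level. These rules reproduce the schedule, fix the zero state under zero inputs, and fix the final state. The timers first reach their highest levels in the last step, so the system is a clock. Each driver has $3\ell^{2d}$ levels, and each timer has at most $(2D+2)\ell^{2d}+2$. ∎

**Theorem 5.4.** *For every integer $r\ge1$ and every $\eta>0$,*
$$T_{4r+5}(n)=\Omega\big(n^{2-2^{-r}-\eta}\big).$$

*Proof.* Fix an integer $d_0\ge1$. Constants below may depend on $r$ and $d_0$, but not on $\ell$.

Start with depth $1$. Give $x_0$ and $y_0$ the single level $0$. Give $x_1$ and $y_1$ the levels $0,1,\dots,\ell^{d_0}$, with thresholds $\theta(\lambda)=2\lambda$. With input $0$ these sites rest, and with input $1$ they climb one level per step. This is a clock of duration $\ell^{d_0}$.

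Apply Lemma 5.3 successively with $d=d_0,2d_0,\dots,2^{r-1}d_0$. Since $D,E=O(\ell)$, induction shows that after $i$ applications the clock has
$$\text{depth }2i+1,\qquad\text{size }O\big(\ell^{2^id_0+i}\big),\qquad\text{duration at least }\ell^{(2^{i+1}-1)d_0}.$$
Take $i=r$, and choose the largest $\ell$ for which (3) uses at most $n$ points. This gives $T_{4r+5}(n)=\Omega(n^c)$ with
$$c=\frac{(2^{r+1}-1)d_0}{2^rd_0+r}.$$
As $d_0$ grows, $c$ tends to $2-2^{-r}$. ∎

Combining this theorem with Corollary 2.2 determines the best possible exponent.

**Corollary 5.5.** *There is a function $f$ with $T_k(n)\le f(k)\,n^c$ for all $k$ and $n$ if and only if $c\ge2$.*

## 6 Conclusion

For weighted points on the line, the worst-case number of Lloyd iterations is at most linear up to four clusters and of order $n^{3/2}$ for five. Its exponent tends to $2$ as the number of clusters grows. We have not determined the exact exponent for an individual $k\ge6$, nor whether a fixed $k$ allows superlinear runs when all weights equal one.

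## A Proofs

### A.1 Proof of Lemma 2.1

Arrange the variables in the row $b_0,c_1,b_1,\dots,c_k,b_k$. The two end variables are constant. Every other variable is updated by a nondecreasing function of its two neighbors.

We split the possible values of each variable into *low* and *high* ones, with all low values below all high values. Either class may be empty. We require that an update whose two arguments have the same label produces a value with that label.

Such labels can be extended along the row. Suppose that $Y$ is updated by $\varphi(X,Z)$, and that the values of $X$ and $Y$ are already labeled. Call a value $z$ of $Z$ low if $\varphi(x',z')$ is defined and low for some high $x'$ and some $z'\ge z$. If $x$ and $z$ are high, then $\varphi(x,z)$ is high by this definition. If both are low, then $\varphi(x,z)\le\varphi(x',z')$ for a witnessing pair, so $\varphi(x,z)$ is low. Thus the requirement holds at $Y$.

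Call $c_i$ high when $c_i\ge\mu(u,v)$, and call $b_i$ high when $b_i>v$. Extend these labels in both directions, and count the adjacent pairs in the row whose current labels differ. This count is at most $2k$.

Variables that are updated together are not adjacent, so we may update them one at a time. If the neighbors of a variable have different labels, its update leaves the count unchanged. If they have the same label, the variable takes that label. Hence the count never increases.

Consider an iteration that increases $b_i$ from a clustering with $(b_{i-1},b_i)=(u,v)$. The center $c_i=\mu(u,v)$ has the smallest high value, and $\nu(c_i,c_{i+1})$ is high. So $\nu(x',z')$ is high for all high $x'$ and all $z'\ge c_{i+1}$, which means that $c_{i+1}$ is high. The update therefore changes $b_i$ from low to high between two high neighbors, and the count drops by $2$. There are at most $k$ such iterations.

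Reversing the order of all values bounds the iterations that decrease $b_i$ in the same way. Reversing the row proves the statement for $(b_i,b_{i+1})$. ∎

### A.2 Proof of Lemma 5.2

Let $q\ge0$ have the parity of a given arm. In a level of that arm, the old level and the digits below scale $q$ contribute at most
$$H+2EU_{q-2}\le\varepsilon U_q/100.\tag{5}$$
We use two rules for a site $j$ with field $h$ and an offset $\delta$ of its arm.

- **(R1)** If $h\le\kappa_j\delta$, the next level is at most $\delta$.
- **(R2)** If $\delta$ has no nonzero digit below scale $q$, and $h\ge\kappa_j(\delta-U_q)+\varepsilon U_q/2$, the next level is at least $\delta$.

Rule (R1) holds because the zero state of the old clock is fixed, so $\theta(0)\ge0$. For (R2), in any offset smaller than $\delta$ the digits at scales $q$ and above contribute at most $\delta-U_q$. By (5) and $\kappa_j\le4$, every level below $\delta$ then has a threshold smaller than $h$.

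We treat the case in which the $y$-arm leads. The other case follows by exchanging the names of the arms. Let $\bar\sigma$ be $\sigma$ with its digits $1,\dots,s$ set to zero. Write $\bar X,\bar Y$ for the values at $\bar\sigma$, and $X^+,Y^+$ for the values at $\sigma^+$. Put
$$V=U_{s-1},\qquad g=C\sigma_s,\qquad g^+=g+C.$$
The definitions give, for $0\le j\le p$,
$$X_j^+=\bar X_j+jg^+V,\qquad \varepsilon Y_0^+=\varepsilon\bar Y_0+g^+V,\qquad X_{p+1}^+=\bar X_{p+1}+(1+p\varepsilon)g^+V.\tag{6}$$
In particular, $X_0^+=\bar X_0$. By (5), the starting state satisfies
$$\bar X_j\le x_j\le\bar X_j+(E+1)V,\qquad Y_j^+-U_s\le y_j\le Y_j^+.\tag{7}$$
We call the two runs of $D$ steps the first and the second phase.

**Step 1: the bounds $x_j\ge\bar X_j$ and $y_j\le Y_j^+$ hold in both phases.** Assume that they hold at some time. The field at $y_j$ is at most its value $\kappa_jY_j^+$ in the state $Z(\sigma^+)$ with its base inputs, so (R1) preserves the second bound. The input of the $x$-arm is at least $\bar X_{p+1}$. By (6), the field at $x_j$ is therefore at least $\kappa_j\bar X_j-g^+V$. Since $g^+V\le U_{s+1}$, rule (R2) with $q=s+1$ preserves the first bound.

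**Step 2: the leading arm reaches its target.** The first phase begins at a fixed state and raises the input of the $y$-arm. Each field is nondecreasing in its own arm and nonincreasing in the other arm. By induction, all $y_j$ are nondecreasing and all $x_j$ are nonincreasing during this phase. Thus (7) holds throughout it.

The field at $y_p$ is at least $\kappa_pY_p^+-3U_s$. Since $\kappa_p=3+\varepsilon$, rule (R2) with $q=s$ gives $y_p=Y_p^+$ after one step.

Suppose that $y_{j+1}=Y_{j+1}^+$. If $j>0$, the field at $y_j$ is at least $\kappa_jY_j^+-3U_s$. If $j=0$, it is at least $\kappa_0Y_0^+-(1+2\varepsilon)U_s$, because $x_0-X_0^+\le U_s$. In both cases (R2) gives $y_j=Y_j^+$ one step later. So $y=Y^+$ after $p+1$ steps.

**Step 3: the other arm falls below its target.** Let $e_j\in\{0,\dots,E\}$ be the digit of $x_j$ at scale $s-1$. By (5),
$$0\le x_j-\bar X_j-e_jV\le\varepsilon V/100.$$
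Define the integers
$$f_0=e_1-e_0-g^+,\qquad f_j=e_{j-1}-2e_j+e_{j+1}\quad(0<j<p),\qquad f_p=e_{p-1}-e_p+g.$$
Write the input of the $x$-arm as $\bar X_{p+1}+vV$. When $y=Y^+$, equations (2) and (6) show that the field at $x_j$ equals
$$\kappa_j(\bar X_j+e_jV)+f_jV+\mathbf 1_{\{j=p\}}(v-g-\varepsilon e_p)V+\rho_j,\qquad 0\le\rho_j\le V/10.\tag{8}$$
In the first phase the input is $X_{p+1}(\sigma)+2$, so
$$(v-g)V\le\varepsilon^2U_s/100+\varepsilon(E+1)V+2\le V/10.$$
Suppose that $f_j\le-5$. Then (8) and (R1) show that the next step lowers $e_j$ if $e_j>0$, and sets $x_j=\bar X_j$ if $e_j=0$.

The digits are nonincreasing and sum to at most $(p+1)E$. Hence one of the remaining $(p+1)E+1$ steps of the phase changes no digit. At that step $f_j\ge-4$ for every $j\ge1$, since $e_j=0$ implies $f_j\ge0$ for these $j$. Telescoping gives
$$f_0=-C-\sum_{j=1}^pf_j\le-C+4p\le-5,\qquad e_j-e_{j-1}=g-\sum_{i=j}^pf_i\le g+4p<g^+.$$
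The first inequality forces $e_0=0$, and the step sets $x_0=\bar X_0$. The second then gives $e_j<jg^+$, and so $x_j\le X_j^+$, for all $j\ge1$. At the end of the first phase we therefore have
$$\bar X_j\le x_j\le X_j^+,\qquad y_j=Y_j^+\qquad(0\le j\le p).\tag{9}$$

**Step 4: that arm rises to its target.** In the second phase $Z(\sigma^+)$ is a fixed state. Conditions (9) force $x_0=X_0^+$, so the $y$-arm stays at $Y^+$. Monotonicity and Step 1 then show that (9) is preserved.

It suffices to treat the starting state $x=\bar X$, because its trajectory lies below that of every other state satisfying (9). By Step 1 its first step does not decrease any coordinate, so the whole trajectory is nondecreasing.

We claim that each step raises some digit until $x=X^+$. If $f_j\ge1$ for some $0<j<p$, then $e_j<E$, and (8) and (R2) with $q=s-1$ raise $e_j$.

Otherwise the sequence $e_0,\dots,e_p$ is concave. By (9), $e_0=0$ and $e_1\le g^+$, so all its increments are at most $g^+$. If $e_p=pg^+$, then $e_j=jg^+$ for every $j$, and (9) gives $x=X^+$. If $e_p<pg^+$, we use $v=(1+p\varepsilon)g^+$ from (6) to obtain
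$$f_p+v-g-\varepsilon e_p=\big(g^+-(e_p-e_{p-1})\big)+\varepsilon(pg^+-e_p)\ge\varepsilon.$$
Then (8) and (R2) raise $e_p$, which proves the claim.

The digits sum to at most $(p+1)E<D$. So the state reaches $Z(\sigma^+)$ within the second phase and stays there. ∎
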